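\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lemA}{Lemma}
\renewcommand{\thelemA}{A.\arabic{lemA}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\ts}{t_{\hat\omega_T^2}}

\title{A Short Proof of the Limit Theory for Tests of Coefficient Randomness in Local-to-Unity Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishi (2023) derived the local asymptotic distributions of three tests for a random autoregressive coefficient near unity, and of modified versions whose null limits are pivotal. We give a short, self-contained proof of all six limits at once. A second-moment recursion yields the limit of the sample path, a single fourth-power bound makes every nuisance estimator consistent, and the residual variances follow from the Pythagorean theorem. The proof needs four moments of the random coefficient instead of eight. It also shows that the modified augmented t statistic keeps its limit when the mean of the coefficient is estimated.
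\end{abstract}

\section{Introduction}

The subject of this paper is the random-coefficient autoregression
\begin{equation}\label{model}
y_t=(\rho_T+\omega_Tv_t)y_{t-1}+\varepsilon_t,\qquad \rho_T=1+a/T,\quad \omega_T=c/T^{3/4},\qquad t=1,\dots,T,
\end{equation}
where $\varepsilon_t$ and $v_t$ have mean zero and $v_t$ has unit variance. The root fluctuates around a mean close to one. The hypothesis to be tested, $c=0$, says that it does not fluctuate at all.

Tests of a constant coefficient were developed for stationary series by \citet{NQ} and \citet{Lee}. \citet{Nag} extended Lee's test to the unit root case, and we call it the LN test. \citet{MS} and \citet{NK} used the rate $T^{-3/4}$ to compare local power when $a=0$. \citet{Nishi} allowed any $a$, together with correlation between $\varepsilon_t$ and $v_t$, and introduced augmented t and Wald tests that are robust to this correlation. Adapting a correction of \citet{CY}, he then modified all three statistics so that their null limits do not depend on the skewness of $\varepsilon_t$. His Theorems 1 and 2 give the limits of the unmodified statistics. His main result, Theorem 3, gives those of the modified ones.\footnote{Theorem numbers and comparisons refer to the arXiv version. A later version for \emph{Econometric Theory} has an online supplement \citep{NishiS}. We have not been able to examine the proofs given there or in \citet{NK}, and we claim no priority over them for individual steps. We know of no other proof of these theorems.}

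The proof in \citet{Nishi} expands the numerators, the skewness estimator and the residual variances term by term. It refers to \citet{NK} for the limit of the sample path and for the consistency of two variance estimators, and to \citet{Hansen} for convergence to stochastic integrals.

We prove all three theorems, including these imported steps, with two lemmas and one closing argument. Three observations about $z_t=y_t-\rho_Ty_{t-1}$ make this possible. First, $y_t$ is an ordinary AR(1) process driven by $z_t$, and when $y_0=0$ the normalized partial sums of $z_t-\varepsilon_t$ form a martingale with variance $O(T^{-1/2})$. Second, the nuisance estimators are continuous functions of four sample moments of $z_t$, so one bound on $\sum_t(z_t-\varepsilon_t)^4$ handles them all. Third, the explained sum of squares in the test regression is $O_p(1)$, so the residual variance needs no expansion.

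The statistics, their limits and the regression identity for $z_t^2$ are due to the authors cited above, and our tools are classical. Summation by parts is the usual route to the Ornstein--Uhlenbeck limit \citep{Phillips}. Approximation by Riemann sums is the usual route to stochastic integrals \citep{CW,KP}, and the truncation inequality that we use for it is a crude form of that of \citet{Lenglart}. Our contribution is the shorter argument built from them.

Section 2 states the results for known $\rho_T$ and compares the two proofs. Section 3 gives a consequence for unknown $\rho_T$, and Section 4 closes the paper. The proofs are in the appendices.

\section{The Case of Known $\rho_T$}

\subsection{The LN and augmented statistics}

Write $\sigma_\varepsilon^2\coloneqq\E[\varepsilon_t^2]$, $\eta_t\coloneqq\varepsilon_t^2-\sigma_\varepsilon^2$, $\sigma_\eta^2\coloneqq\E[\eta_t^2]$ and $\psi\coloneqq\mathrm{Corr}(\varepsilon_t,\eta_t)$.

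\begin{asm}\label{asm1}
For each $T$, the vectors $(\varepsilon_t,v_t)'$ are i.i.d.\ with mean zero and $\E[v_t^2]=1$. The law of $\varepsilon_t$ does not depend on $T$, with $\E[\varepsilon_t^4]<\infty$ and $\sigma_\eta>0$. In addition, $\sup_T\E[v_t^4]<\infty$ and $y_0=o_p(T^{1/2})$.
\end{asm}

\begin{asm}\label{asm2}
For some constant $q$ and all large $T$, $\E[\varepsilon_tv_t]=\sigma_\varepsilon qT^{-1/4}$.
\end{asm}

\begin{rem}
These are the assumptions of \citet{Nishi}, with the eighth moment of $v_t$ lowered to the fourth. We have made explicit that $\sigma_\eta>0$ and that, by Assumption \ref{asm2}, the joint law may change with $T$. The initial value $y_0$ may depend on the innovations in any way. The law of $\varepsilon_t$ is held fixed only so that Donsker's theorem and the law of large numbers apply. Both still apply if that law varies, provided that $\varepsilon_t^4$ is uniformly integrable and the first four moments converge. The constants in the theorems are then the limiting ones.
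\end{rem}

Let $W_{\varepsilon,T}(r)\coloneqq T^{-1/2}\sum_{t\le Tr}\varepsilon_t/\sigma_\varepsilon$ and $W_{\eta,T}(r)\coloneqq T^{-1/2}\sum_{t\le Tr}\eta_t/\sigma_\eta$. Donsker's theorem gives
\begin{equation}\label{donsker}
(W_{\varepsilon,T},W_{\eta,T})\Rightarrow(W_\varepsilon,W_\eta)
\end{equation}
in the Skorokhod topology, where $(W_\varepsilon,W_\eta)$ is a bivariate Brownian motion with unit variances and correlation $\psi$. The solution of $dJ_a=aJ_a\,dr+dW_\varepsilon$ with $J_a(0)=0$ is
\begin{equation}\label{OU}
J_a=\Phi(W_\varepsilon),\qquad\text{where}\quad \Phi(w)(r)\coloneqq w(r)+a\int_0^re^{a(r-s)}w(s)\,ds.
\end{equation}
From now on, unmarked sums run over $t=1,\dots,T$, unmarked integrals run over $[0,1]$, and $dr$ is omitted.

For a given value $\rho$, put $z_t(\rho)\coloneqq y_t-\rho y_{t-1}$ and $m_k\coloneqq T^{-1}\sum z_t^k(\rho)$. The nuisance estimators of \citet{Nishi} can be written as
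\begin{equation}\label{nuis}
\hat\sigma_\varepsilon^2=m_2,\qquad \hat\sigma_\eta^2=m_4-m_2^2,\qquad \hat\psi=\frac{m_3-m_1m_2}{\hat\sigma_\varepsilon\hat\sigma_\eta}.
\end{equation}
Let $\Xt_1$, $\Xt_2$ and $\widetilde Z$ be the demeaned $T$-vectors formed from $y_{t-1}$, $y_{t-1}^2$ and $z_t^2(\rho)$. Let $\Xt\coloneqq(\Xt_1,\Xt_2)$, and let $M_1$ be the projection onto the orthogonal complement of $\Xt_1$. Let $\hat\sigma_\xi^2$ be $T^{-1}$ times the residual sum of squares from regressing $\widetilde Z$ on $\Xt$. The LN, augmented t and augmented Wald statistics are
\begin{equation}\label{stats}
\LN_T(\rho)\coloneqq\frac{\Xt_2'\widetilde Z}{\hat\sigma_\eta(\Xt_2'\Xt_2)^{1/2}},\quad
\ts(\rho)\coloneqq\frac{\Xt_2'M_1\widetilde Z}{\hat\sigma_\xi(\Xt_2'M_1\Xt_2)^{1/2}},\quad
W_T(\rho)\coloneqq\frac{\widetilde Z'\Xt(\Xt'\Xt)^{-1}\Xt'\widetilde Z}{\hat\sigma_\xi^2}.
\end{equation}

To describe their limits, set $\Jt_{a,k}\coloneqq J_a^k-\int J_a^k$ for $k=1,2$, and
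\[
\Jt_a\coloneqq\begin{pmatrix}\Jt_{a,1}\\ \Jt_{a,2}\end{pmatrix},\qquad
G\coloneqq\int\Jt_a\Jt_a',\qquad
Q_a\coloneqq\Jt_{a,2}-\frac{G_{12}}{G_{11}}\Jt_{a,1},\qquad
\theta\coloneqq\begin{pmatrix}2cq\\ c^2\end{pmatrix}.
\]
For a Brownian motion $B$, the symbol $\int\Jt_{a,k}\,dB$ stands for $\int J_a^k\,dB-B(1)\int J_a^k$, and $\int Q_a\,dB$ is defined by linearity. For a constant $\kappa$, let
\begin{align}
\mathcal L(B,\kappa)&\coloneqq\frac{\int\Jt_{a,2}\,dB}{(\int\Jt_{a,2}^2)^{1/2}}
+\kappa\,\frac{c^2\int\Jt_{a,2}^2+2cq\int\Jt_{a,1}\Jt_{a,2}}{(\int\Jt_{a,2}^2)^{1/2}},\label{limL}\\
\mathcal T(B,\kappa)&\coloneqq\frac{\int Q_a\,dB}{(\int Q_a^2)^{1/2}}+\kappa c^2\Bigl(\int Q_a^2\Bigr)^{1/2},\label{limT}\\
\mathcal W(B,\kappa)&\coloneqq\Bigl(\int\Jt_a\,dB+\kappa G\theta\Bigr)'G^{-1}\Bigl(\int\Jt_a\,dB+\kappa G\theta\Bigr).\label{limW}
\end{align}
The first result contains Theorems 1 and 2 of \citet{Nishi}.

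\begin{thm}\label{thm1}
Let $y_t$ follow \eqref{model}, and let Assumptions \ref{asm1} and \ref{asm2} hold. Then, with $\kappa=\sigma_\varepsilon^2/\sigma_\eta$,
\[
\bigl(\LN_T(\rho_T),\ \ts(\rho_T),\ W_T(\rho_T)\bigr)\Rightarrow
\bigl(\mathcal L(W_\eta,\kappa),\ \mathcal T(W_\eta,\kappa),\ \mathcal W(W_\eta,\kappa)\bigr).
\]
If $c=0$ and $\psi=0$, the three limits are $N(0,1)$, $N(0,1)$ and $\chi^2(2)$.
\end{thm}

\subsection{The statistics with $\psi$ removed}

The modified statistics $\LN_T^*(\rho)$, $\ts^*(\rho)$ and $W_T^*(\rho)$ are given by \eqref{stats} with $\widetilde Z$, and hence $\hat\sigma_\xi^2$, computed from
\begin{equation}\label{mod}
z_t^{2*}(\rho)\coloneqq\frac{z_t^2(\rho)-\hat\psi\hat\sigma_\eta z_t(\rho)/\hat\sigma_\varepsilon}{(1-\hat\psi^2)^{1/2}}
\end{equation}
in place of $z_t^2(\rho)$. The estimators \eqref{nuis} are left as they are. The next result is the main theorem of \citet[Theorem 3]{Nishi}. The condition $|\psi|<1$ is implicit there, since the limits involve $(1-\psi^2)^{-1/2}$.

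\begin{thm}\label{thm2}
Let $y_t$ follow \eqref{model}, let Assumptions \ref{asm1} and \ref{asm2} hold, and let $|\psi|<1$. Then, with $\kappa=\sigma_\varepsilon^2/(\sigma_\eta\sqrt{1-\psi^2})$,
\[
\bigl(\LN_T^*(\rho_T),\ \ts^*(\rho_T),\ W_T^*(\rho_T)\bigr)\Rightarrow
\bigl(\mathcal L(W_1,\kappa),\ \mathcal T(W_1,\kappa),\ \mathcal W(W_1,\kappa)\bigr).
\]
Here $W_1\coloneqq(W_\eta-\psi W_\varepsilon)/\sqrt{1-\psi^2}$ is a standard Brownian motion independent of $W_\varepsilon$. If $c=0$, the three limits are $N(0,1)$, $N(0,1)$ and $\chi^2(2)$.
\end{thm}

\begin{rem}
The proof in Appendix A differs from Appendix B of \citet{Nishi} in four places.
\begin{enumerate}
\item The path limit, his Lemma B.1, is stated there without proof. Here it follows from the recursion \eqref{rec}.
\item His Lemma B.2 omits the proofs for $\hat\sigma_\varepsilon^2$ and $\hat\sigma_\eta^2$, and treats $\hat\psi$ through a cubic expansion that uses the variance of $v_t^3$. The bound \eqref{four} covers all three estimators and uses only $\E[v_t^4]$.
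\item His Lemma B.3(c) and (d) obtains the residual variances by expanding three matrix quadratic forms. The identity \eqref{pyth} replaces these calculations.
\item The four numerator limits in his Lemmas B.3 and B.4 come from applying one linear map to $z_t$ and $z_t^2$. The six statistics are then read off together from \eqref{read}.
\end{enumerate}
\end{rem}

\section{The Case of Unknown $\rho_T$}

The same argument shows what happens when $\rho_T$ is replaced by an estimate. An error of order $T^{-1}$ adds a multiple of $y_{t-1}$ to $z_t$. Its effect through $z_t^2$ is negligible, and its effect through the linear term of \eqref{mod} is removed by $M_1$.

\begin{thm}\label{thm3}
Let $y_t$ follow \eqref{model}, and let Assumptions \ref{asm1} and \ref{asm2} hold. Let $\bar\rho_T$ be any random sequence with $T(\bar\rho_T-\rho_T)=O_p(1)$. The OLS estimator $\hat\rho_T\coloneqq\sum y_{t-1}y_t/\sum y_{t-1}^2$ is such a sequence. The estimators \eqref{nuis} computed at $\bar\rho_T$ are consistent, and replacing $\rho_T$ by $\bar\rho_T$ changes each statistic in \eqref{stats} by $o_p(1)$. If $|\psi|<1$, then also
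\[
\ts^*(\bar\rho_T)=\ts^*(\rho_T)+o_p(1).
\]
\end{thm}

\citet[Section 3]{Nishi} remarks that the modified statistics lose their standard null limits at $\hat\rho_T$, and he therefore uses a Bonferroni procedure. Theorem \ref{thm3} shows that the t statistic is an exception: under the null, $\ts^*(\hat\rho_T)\Rightarrow N(0,1)$ for every $a$ and every $|\psi|<1$. We make no such claim for the modified Wald statistic, which is the one he recommends. Its score is shifted by the term displayed in \eqref{shift}.

\section{Conclusion and Discussion}

At the rate $\omega_T=c/T^{3/4}$, the random coefficient is too small to change the limit of the sample path or of the first four sample moments of $z_t$. It shows only in the conditional mean of $z_t^2$, which lies in the span of the regressors $1$, $y_{t-1}$ and $y_{t-1}^2$. Each limit in Theorems \ref{thm1} and \ref{thm2} is therefore a function of the Gram matrix $G$ and of one shifted score, $\int\Jt_a\,dB+\kappa G\theta$. The correction for $\psi$ changes only $B$ and $\kappa$. Like the original theorems, ours hold for fixed $a$, and we have not studied uniformity as $a\to-\infty$.

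\section*{Appendix A: Proofs of Results in Section 2}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Besides \eqref{donsker}, the law of large numbers and the continuous mapping theorem (CMT), we use three textbook facts.
\begin{itemize}
\item[(F1)] A square-integrable martingale satisfies $P(\max_{t\le T}|N_t|>\delta)\le\E[N_T^2]/\delta^2$ (Doob's inequality).
\item[(F2)] The left-endpoint Riemann sums of a continuous adapted process against a Brownian motion converge in probability to the It\^o integral as the mesh tends to zero \citep[Proposition IV.2.13]{RY}.
\item[(F3)] In a separable metric space, let $V_{T,n}\Rightarrow V^{(n)}$ as $T\to\infty$ and $V^{(n)}\Rightarrow V$ as $n\to\infty$. If $\lim_n\limsup_TP(\mathrm{dist}(V_{T,n},V_T)>\delta)=0$ for all $\delta>0$, then $V_T\Rightarrow V$ \citep[Theorem 3.2]{Bill}.
\end{itemize}

Dividing $y_t$ and $\varepsilon_t$ by $\sigma_\varepsilon$ changes neither the statistics nor $q$, $\psi$ and $\kappa$, so we take $\sigma_\varepsilon=1$. Put $x_t\coloneqq T^{-1/2}y_t$, $Y_T(r)\coloneqq x_{\lfloor Tr\rfloor}$ and
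\begin{equation}\label{z}
z_t\coloneqq z_t(\rho_T)=\varepsilon_t+cT^{-1/4}x_{t-1}v_t.
\end{equation}
Let $\mathcal F_t$ be generated by $(\varepsilon_j,v_j)$, $1\le j\le t$. Call $u_t=f_T(\varepsilon_t,v_t)$ a \emph{noise} if it has mean zero and its variance is bounded in $T$. By the assumptions and the Cauchy--Schwarz inequality, $\varepsilon_t$, $\eta_t$, $v_t$, $v_t^2-1$ and $\varepsilon_tv_t-qT^{-1/4}$ are noises.

If $u_t$ is a noise and $h_t$ is $\mathcal F_{t-1}$-measurable, then for all $K,\delta>0$,
\begin{equation}\label{trunc}
P\Bigl(\Bigl|T^{-1/2}\sum h_tu_t\Bigr|>\delta\Bigr)\le P\bigl(\max_t|h_t|>K\bigr)+\frac{K^2\E[u_1^2]}{\delta^2}.
\end{equation}
To see this, replace $h_t$ by $h_t1\{|h_t|\le K\}$ and apply Chebyshev's inequality to the resulting sum of orthogonal terms. For integers $k\ge0$, write $I_T(k,u)\coloneqq T^{-1/2}\sum x_{t-1}^ku_t$.

\begin{lemA}\label{lem1}
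Under Assumptions \ref{asm1} and \ref{asm2}, the following hold.
\begin{itemize}
\item[(a)] $Y_T\Rightarrow J_a$, jointly with \eqref{donsker}.
\item[(b)] $I_T(k,u)=O_p(1)$ for every $k$ and every noise $u_t$.
\item[(c)] $I_T(k,\varepsilon)\Rightarrow\int J_a^k\,dW_\varepsilon$ and $I_T(k,\eta)\Rightarrow\sigma_\eta\int J_a^k\,dW_\eta$, jointly over $k=0,1,2$ and with (a).
\end{itemize}
\end{lemA}

\begin{proof}
Suppose first that $y_0=0$, so that $x_t$ is $\mathcal F_t$-measurable and has mean zero.

(a) Square $x_t=(\rho_T+\omega_Tv_t)x_{t-1}+T^{-1/2}\varepsilon_t$ and take expectations. The cross term is a multiple of $\E[x_{t-1}]=0$, so
\begin{equation}\label{rec}
\E[x_t^2]=(\rho_T^2+\omega_T^2)\E[x_{t-1}^2]+T^{-1}.
\end{equation}
Since $\rho_T^2+\omega_T^2\le1+C/T$ for some $C>0$, we get $\E[x_t^2]\le e^C$ for $t\le T$. Now let
\[
\zeta_t\coloneqq T^{-1/2}\sum_{j=1}^tz_j=W_{\varepsilon,T}(t/T)+\omega_T\sum_{j=1}^tx_{j-1}v_j.
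\]
The last term is a martingale with variance at most $\omega_T^2Te^C=O(T^{-1/2})$, so it is uniformly $o_p(1)$ by (F1). The recursion $x_t=\rho_Tx_{t-1}+\zeta_t-\zeta_{t-1}$ has the solution
\[
x_t=\zeta_t+\frac aT\sum_{j=0}^{t-1}\rho_T^{t-1-j}\zeta_j.
\]
Compare this with \eqref{OU}. As $\max_{0\le j\le T}|\rho_T^j-e^{aj/T}|\to0$ and $\max_t|\zeta_t|=O_p(1)$, we obtain $\sup_r|Y_T(r)-\Phi(W_{\varepsilon,T})(r)|\pto0$. The map $\Phi$ is continuous in the uniform norm and $W_\varepsilon$ has continuous paths, so the CMT gives (a).

(b) By (a), $\max_t|x_t|=O_p(1)$. Apply \eqref{trunc} with $h_t=x_{t-1}^k$.

(c) Consider the Riemann sum
\[
I_{T,n}\coloneqq\sum_{j=0}^{n-1}Y_T^k(j/n)\bigl\{W_{\varepsilon,T}((j+1)/n)-W_{\varepsilon,T}(j/n)\bigr\}.
\]
By (a), it converges weakly as $T\to\infty$ to the same sum formed from $(J_a,W_\varepsilon)$. By (F2), that sum tends to $\int J_a^k\,dW_\varepsilon$ as $n\to\infty$. The error is $I_T(k,\varepsilon)-I_{T,n}=T^{-1/2}\sum h_t\varepsilon_t$, where
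\[
h_t=x_{t-1}^k-x_{\lfloor Tj/n\rfloor}^k\qquad\text{for }\lfloor Tj/n\rfloor<t\le\lfloor T(j+1)/n\rfloor.
\]
This $h_t$ is $\mathcal F_{t-1}$-measurable, and $|h_t|\le\sup_{|r-s|\le1/n}|Y_T^k(r)-Y_T^k(s)|$. By (a) and the continuity of $J_a$, we have $\lim_n\limsup_TP(\max_t|h_t|>K)=0$ for every $K>0$. Letting $T\to\infty$, then $n\to\infty$, then $K\to0$ in \eqref{trunc} verifies the last condition of (F3). The same argument applies to $\eta_t/\sigma_\eta$. Applying (F3) to the vector made of the processes in (a) and all six sums proves (c).

Finally, let $y_0=o_p(T^{1/2})$ be arbitrary. Then $x_t=\mathring x_t+x_0\pi_t$, where $\mathring x_t$ is the solution started at zero and $\pi_t\coloneqq\prod_{j=1}^t(\rho_T+\omega_Tv_j)$. The martingale $\rho_T^{-t}\pi_t$ has second moment $(1+\omega_T^2/\rho_T^2)^t=O(1)$, so $\max_t|\pi_t|=O_p(1)$ by (F1). Since $x_0=o_p(1)$, part (a) is unaffected. The sum $I_T(k,u)$ changes by
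\[
\sum_{i=1}^k\binom ki x_0^i\Bigl\{T^{-1/2}\sum\mathring x_{t-1}^{\,k-i}\pi_{t-1}^iu_t\Bigr\}.
\]
Each factor in braces is $O_p(1)$ by \eqref{trunc}. The change is thus $o_p(1)$, and (b) and (c) are also unaffected.
\end{proof}

Define the scaled regressors, their Gram matrix and the score of a sequence $w_t$ by
\[
g_t\coloneqq\begin{pmatrix}x_{t-1}-\int Y_T\\[2pt] x_{t-1}^2-\int Y_T^2\end{pmatrix},\qquad
G_T\coloneqq T^{-1}\sum g_tg_t',\qquad
S_T[w_t]\coloneqq T^{-1/2}\sum g_tw_t.
\]
Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. Since $\sum g_t=0$,
\begin{equation}\label{span}
S_T[1]=0\qquad\text{and}\qquad S_T[x_{t-1}^i]=T^{1/2}G_Te_i\quad(i=1,2).
\end{equation}
For a noise $u_t$, Lemma \ref{lem1} gives
\begin{equation}\label{score}
e_i'S_T[x_{t-1}^ku_t]=I_T(i+k,u)-I_T(k,u)\int Y_T^i=O_p(1).
\end{equation}

\begin{lemA}\label{lem2}
Under Assumptions \ref{asm1} and \ref{asm2}, the following hold.
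\begin{itemize}
\item[(a)] $T^{-1}\sum z_t^k\pto\E[\varepsilon_t^k]$ for $k=1,\dots,4$. Hence the estimators \eqref{nuis} computed at $\rho_T$ are consistent.
\item[(b)] $G$ is almost surely positive definite, and
\[
\bigl(G_T,\ S_T[z_t],\ S_T[z_t^2]\bigr)\Rightarrow\Bigl(G,\ \int\Jt_a\,dW_\varepsilon,\ \sigma_\eta\int\Jt_a\,dW_\eta+G\theta\Bigr).
\]
\end{itemize}
\end{lemA}

\begin{proof}
(a) Write $\|w\|\coloneqq(T^{-1}\sum w_t^4)^{1/4}$. Both $\|\varepsilon\|$ and $\|v\|$ are $O_p(1)$ by Markov's inequality, so \eqref{z} gives
\begin{equation}\label{four}
\|z-\varepsilon\|\le|c|T^{-1/4}\max_t|x_{t-1}|\,\|v\|=O_p(T^{-1/4}).
\end{equation}
For $k\le4$ we have $|z_t^k-\varepsilon_t^k|\le4|z_t-\varepsilon_t|(1+|z_t|+|\varepsilon_t|)^3$. By the H\"older and Minkowski inequalities,
\[
T^{-1}\sum|z_t^k-\varepsilon_t^k|\le4\|z-\varepsilon\|\,(1+\|z\|+\|\varepsilon\|)^3\pto0.
\]
The law of large numbers for $\varepsilon_t^k$ completes the proof.

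(b) If $G$ is singular, some nonzero combination of $J_a$ and $J_a^2$ is constant on $[0,1]$. The continuous path $J_a$ then takes at most two values, so $J_a(1)=J_a(0)=0$. This event has probability zero.

Squaring \eqref{z} gives the augmented regression of \citet{Nishi}:
\begin{align*}
z_t^2={}&1+\eta_t+T^{-1/2}(2cq\,x_{t-1}+c^2x_{t-1}^2)\\
&+2cT^{-1/4}x_{t-1}(\varepsilon_tv_t-qT^{-1/4})+c^2T^{-1/2}x_{t-1}^2(v_t^2-1).
\end{align*}
Apply the linear map $S_T$ to \eqref{z} and to this identity. By \eqref{span} and \eqref{score},
\[
S_T[z_t]=S_T[\varepsilon_t]+O_p(T^{-1/4}),\qquad S_T[z_t^2]=S_T[\eta_t]+G_T\theta+O_p(T^{-1/4}).
\]
The entries of $G_T$ are $\int Y_T^{i+j}-\int Y_T^i\int Y_T^j$. The claim now follows from Lemma \ref{lem1}, the identity in \eqref{score} with $k=0$, and the CMT.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Take $(\hat p,p)=(0,0)$ for Theorem \ref{thm1} and $(\hat p,p)=(\hat\psi,\psi)$ for Theorem \ref{thm2}. In both cases the dependent variable, the Brownian motion and the constant are
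\[
R_t\coloneqq\frac{z_t^2-\hat p\,\hat\sigma_\eta z_t/\hat\sigma_\varepsilon}{\sqrt{1-\hat p^2}},\qquad
B\coloneqq\frac{W_\eta-pW_\varepsilon}{\sqrt{1-p^2}},\qquad
\kappa=\frac1{\sigma_\eta\sqrt{1-p^2}}.
\]
Write $S\coloneqq S_T[R_t]$. By Lemma \ref{lem2} and linearity,
\begin{equation}\label{joint}
(G_T,\ S/\sigma_\eta)\Rightarrow(G,\ U),\qquad U\coloneqq\int\Jt_a\,dB+\kappa G\theta.
\end{equation}
The sample variance $\hat\sigma_R^2$ of $R_t$ is a function of $m_1,\dots,m_4$ that is continuous at their limits. By Lemma \ref{lem2}(a) and because $p\in\{0,\psi\}$,
\[
\hat\sigma_R^2\pto\frac{\E[(\eta_t-p\sigma_\eta\varepsilon_t)^2]}{1-p^2}=\sigma_\eta^2\,\frac{1-2p\psi+p^2}{1-p^2}=\sigma_\eta^2.
\]
The explained sum of squares in the regression of $R_t$ on $g_t$ is $S'G_T^{-1}S$, which is $O_p(1)$ by \eqref{joint}. Hence, by the Pythagorean theorem,
\begin{equation}\label{pyth}
\hat\sigma_\xi^2=\hat\sigma_R^2-T^{-1}S'G_T^{-1}S\pto\sigma_\eta^2.
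\end{equation}

Let $b_T\coloneqq(-G_{T,12}/G_{T,11},\,1)'$, and define $b$ in the same way from $G$. The $t$-th entries of $\Xt_1$, $\Xt_2$ and $M_1\Xt_2$ are $T^{1/2}e_1'g_t$, $Te_2'g_t$ and $Tb_T'g_t$. With probability tending to one, the three statistics are therefore well defined and equal to
\begin{equation}\label{read}
\frac{e_2'S}{\hat\sigma_\eta(e_2'G_Te_2)^{1/2}},\qquad
\frac{b_T'S}{\hat\sigma_\xi(b_T'G_Tb_T)^{1/2}},\qquad
\frac{S'G_T^{-1}S}{\hat\sigma_\xi^2}.
\end{equation}
By the CMT, they converge jointly to $e_2'U/G_{22}^{1/2}$, $b'U/(b'Gb)^{1/2}$ and $U'G^{-1}U$. The first and third of these are \eqref{limL} and \eqref{limW}. The second is \eqref{limT}, because $b'\Jt_a=Q_a$ and $b'G=(0,\int Q_a^2)$.

Finally, suppose that $p=\psi$, which holds in Theorem \ref{thm2} and also in Theorem \ref{thm1} when $\psi=0$. Then $(W_\varepsilon,B)$ is a bivariate Brownian motion with identity covariance, so $B$ is independent of $W_\varepsilon$. If $c=0$, then $U\sim N(0,G)$ conditionally on $W_\varepsilon$. The three limits are thus $N(0,1)$, $N(0,1)$ and $\chi^2(2)$ conditionally, and hence unconditionally.
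\end{proof}

\section*{Appendix B: Proof of the Result in Section 3}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{thm3}]
We keep the notation of Appendix A. By \eqref{z} and Lemma \ref{lem1},
\[
T(\hat\rho_T-\rho_T)=\frac{I_T(1,\varepsilon)+cT^{-1/4}I_T(2,v)}{\int Y_T^2}=O_p(1).
\]
For a general $\bar\rho_T$, put $d_T\coloneqq T(\bar\rho_T-\rho_T)$ and $\bar z_t\coloneqq z_t(\bar\rho_T)=z_t-d_TT^{-1/2}x_{t-1}$. Then $\|\bar z-z\|=O_p(T^{-1/2})$, so $\|\bar z-\varepsilon\|\pto0$ and the proof of Lemma \ref{lem2}(a) applies to $\bar z_t$. This gives the consistency of the estimators.

By \eqref{z} and \eqref{score}, $S_T[x_{t-1}z_t]=O_p(1)$. Together with \eqref{span}, this yields
\begin{align*}
S_T[\bar z_t]&=S_T[z_t]-d_TG_Te_1,\\
S_T[\bar z_t^2]&=S_T[z_t^2]-2d_TT^{-1/2}S_T[x_{t-1}z_t]+d_T^2T^{-1/2}G_Te_2=S_T[z_t^2]+o_p(1).
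\end{align*}
If $\bar R_t$ denotes $R_t$ computed at $\bar\rho_T$, it follows that
\begin{equation}\label{shift}
S_T[\bar R_t]=S_T[R_t]+\frac{p\,\sigma_\eta d_T}{\sqrt{1-p^2}}\,G_Te_1+o_p(1).
\end{equation}
In particular $S_T[\bar R_t]=O_p(1)$, so the argument for \eqref{pyth} also applies at $\bar\rho_T$. For the unmodified statistics $p=0$, and the shift in \eqref{shift} vanishes. For the modified t statistic, the shift drops out of \eqref{read} because $b_T'G_Te_1=0$.
\end{proof}

\end{document}
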